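\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\cpol}{\mathcal{C}^{\mathrm{pol}}}
\newcommand{\xl}{X_{t_{i-1}}}
\newcommand{\xr}{X_{t_i}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\overset{\mathcal{P}}{\longrightarrow}}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*), ref=(\roman*)}

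\title{An Elementary Proof of Asymptotic Mixed Normality for Estimators of a
Diffusion Parameter Over a Fixed Time Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A diffusion process with an unknown parameter in its diffusion coefficient is
observed on an increasingly fine grid in a fixed time interval. Jakobsen and
S\o rensen proved that approximate martingale estimating functions yield
consistent, eventually unique and asymptotically mixed normal estimators, which
become asymptotically standard normal after a data dependent normalisation. We
give a short proof of all parts of their theorem. A single Taylor expansion
reduces the estimating function to a weighted average of independent
$\chi^2$-variables, and this average is treated by holding the weights constant
on blocks. The only central limit theorem invoked is the classical one for
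independent, identically distributed vectors. The proof requires less
smoothness than the original, and it also gives strong consistency.
\medskip

\noindent{\bf Key words:} Approximate martingale estimating functions, in-fill
asymptotics, mixed normality, stable convergence, strong consistency.
\end{abstract}

\section{Introduction}

Diffusion models are formulated in continuous time, but in finance, biology and
elsewhere they must be fitted to discrete observations. As the transition
densities are rarely available, the score function is often replaced by an
estimating function which is a martingale, or nearly so; see
\citet{sorensen2012} for a survey.
\medskip

We consider the scalar model
\begin{align}
dX_t = a(X_t)\,dt + b(X_t;\theta)\,dW_t\,, \label{sde}
\end{align}
observed at the times $t_i=i\Delta_n$, $i=0,\ldots,n$, where $\Delta_n=1/n$. The
parameter $\theta$ is estimated by a zero of
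\begin{align}
G_n(\theta)=\sum_{i=1}^n g(\Delta_n,\xr,\xl;\theta)\,, \label{Gn}
\end{align}
where each summand has conditional mean of order at most $\Delta_n^2$ when
$\theta$ is the true value.
\medskip

By the local asymptotic mixed normality results of \citet{dohnal1987} and
\citet{gobet2001}, the best possible rate in this problem is $\sqrt n$.
\citet{gcj1993} attained it with minimum contrast estimators. General
estimating functions of the form (\ref{Gn}) were treated by \citet{js2017},
building on work for ergodic diffusions \citep{sorensen2024}. Their main
result, Theorem 3.2, gives existence and eventual uniqueness of a consistent
estimator, a mixed normal limit at rate $\sqrt n$, and a standard normal limit
for the studentised estimator. \citet[Theorem 5.2]{jacodsorensen2018} later
revisited the case of one particular quadratic estimating function. For the
general theorem, we know of no earlier proof other than the original one.
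\medskip

That proof has four parts. (Numbers refer to the arXiv version.) Conditional
moments of $g$ up to the fourth are expanded by means of the infinitesimal
generator (Lemma A.2). Uniform convergence in $\theta$ is derived from a
tightness criterion, which is checked by iterating It\^o's formula (Lemmas
A.6--A.9). The limit of $\sqrt n\,G_n(\theta_0)$ comes from the stable
functional limit theorem of \citet[Theorem IX.7.28]{jacodshiryaev2003}, which
calls for an asymptotic orthogonality calculation and for martingale
representation (Lemmas 5.2 and 5.3). Finally, general theorems on estimating
equations are applied.
\medskip

The proof given here uses none of these results. It rests on the expansion
\begin{align}
n\,g(\Delta_n,\xr,\xl;\theta)
= h(\xl;\theta)\left(b^2(\xl;\theta_0)\,\xi_i^2-b^2(\xl;\theta)\right)
+r_i(\theta)\,, \label{intro}
\end{align}
in which $\theta_0$ is the true value, $h$ is an explicit function, and the
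$\xi_i$ are the standardised increments of the Wiener process. The remainder
and its derivative are of order $n^{-1/2}$, locally uniformly in $\theta$. Thus
(\ref{intro}) may be averaged, differentiated or squared, and the three uniform
laws of large numbers that are needed follow together, path by path. At the
scale of the central limit theorem, the size of the remainder alone does not
make it negligible. However, at $\theta_0$ the leading term is an exact
martingale difference, so the remainder inherits the approximate martingale
property from $g$, and no further term has to be computed. What is left is a
weighted sum of the independent variables $\xi_i^2-1$.
\medskip

The individual tools are known, and the contribution is to show how little is
needed when they are combined in this order. Replacing increments of $X$ by
scaled Wiener increments, and splitting the error into a martingale and its
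compensator, is standard in high frequency statistics; see \citet{gcj1993} and
\citet{jacodprotter2012}. The identities (\ref{identities}) behind
(\ref{intro}) are due to \citet{sorensen2024}, and appear as Lemma 2.7 in
\citet{js2017}. Stable limit theorems for weighted sums such as ours go back to
\citet{rootzen1980}. We prove the case we need from the mixing property of the
classical central limit theorem \citep{renyi1958,aldous1978} and the blocking
device used, for example, by \citet{cnp2014}. That zeros can be located by
elementary means when $\theta$ is scalar, and that almost sure convergence of
$G_n$ and its derivative leads to strong consistency, is noted by
\citet[Section 2.1]{jacodsorensen2018}.
\medskip

Section \ref{sec:prelim} fixes the notation and assumptions, and Section
\ref{sec:main} states the theorem. In Section \ref{sec:proofs} the theorem is
deduced from three lemmas, which are then proved. Appendix \ref{sec:aux}
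records two standard facts about diffusions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Observations}

Let $\Theta\subseteq\RR$ be open and non-empty, and let $\xx\subseteq\RR$ be an
open interval. A measurable space $(\Omega,\ff)$ carries probability measures
$(\PP_\theta)_{\theta\in\Theta}$, under each of which $(W_t)_{t\ge0}$ is a
standard Wiener process, independent of a random variable $U$. Together, $U$
and $W$ generate the filtration $(\ff_t)_{t\ge0}$. Under $\PP_\theta$, the
process $X$ is a continuous, $\xx$-valued solution of (\ref{sde}) with $X_0=U$,
adapted to this filtration and Markov with respect to it. The observations
$X_{t_0},\ldots,X_{t_n}$ generate the $\sigma$-algebra $\mathcal{G}_n$.
\medskip

We write $\PP$, $\EE$ and $\|\cdot\|_p$ for probability, expectation and
$L^p$-norm under the true value $\theta_0$. Limits are taken under $\PP$ as
$n\to\infty$ unless otherwise stated, and quantities indexed by $i$ may depend
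on $n$. A sequence $S_n$ converges \emph{stably} to a variable $S$, defined on
an extension of the probability space, if $(S_n,Y)\toD(S,Y)$ for every random
vector $Y$ on $(\Omega,\ff)$. Throughout, $Z$ is a standard normal variable on
such an extension, independent of $\ff$.

\subsection{Polynomial Growth}

The letter $K$ always denotes a compact interval contained in $\Theta$.
Constants $C$ may change from one occurrence to the next and may depend on
$\theta_0$, but not on $n$ or $i$.

\begin{definition}
A function $f(t,y,x;\theta)$ on $[0,1]\times\xx^2\times\Theta$ belongs to
$\cpol_{p,q,r}$ if, for all $0\le j\le p$, $0\le k\le q$ and $0\le l\le r$, the
derivative $\partial_t^j\partial_y^k\partial_\theta^l f$ exists, is continuous,
and satisfies, for every $K$,
\begin{align*}
\sup_{t\in[0,1],\,\theta\in K}
\left|\partial_t^j\partial_y^k\partial_\theta^l f(t,y,x;\theta)\right|
\le C_K\left(1+|x|^{C_K}+|y|^{C_K}\right),\qquad x,y\in\xx\,.
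\end{align*}
\end{definition}

\subsection{Approximate Martingale Estimating Functions}

Put $g_i(\theta)=g(\Delta_n,\xr,\xl;\theta)$, so that $G_n=\sum_{i=1}^n g_i$.

\begin{definition}
We call $G_n$ an \emph{approximate martingale estimating function} if, for some
$\kappa\ge2$ and all $\theta\in\Theta$, $n\in\NN$ and $1\le i\le n$,
\begin{align}
\left|\EE_\theta\left(g_i(\theta)\mid\xl\right)\right|
\le C_\theta\,\Delta_n^\kappa\left(1+|\xl|^{C_\theta}\right)
\qquad\PP_\theta\text{-almost surely.} \label{amg}
\end{align}
\end{definition}

\begin{definition}
A \emph{$G_n$-estimator} is a $\mathcal{G}_n$-measurable variable with values
in $\Theta\cup\{\infty\}$ which, almost surely, is a zero of $G_n$ if $G_n$ has
a zero in $\Theta$, and equals $\infty$ otherwise. It is \emph{consistent} if
it converges to $\theta_0$ in probability.
\end{definition}

Some expressions below are defined only on events whose probability tends to
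one. They may be given any fixed value elsewhere.

\subsection{Assumptions}

\begin{assumption}\label{assX}
The functions $b$ and $\partial_\theta b$ are continuous on $\xx\times\Theta$,
and $b^2>0$. For each $\theta\in\Theta$, the functions $a$ and
$b(\,\cdot\,;\theta)$ are globally Lipschitz on $\xx$, and all moments of $U$
are finite under $\PP_\theta$.
\end{assumption}

\begin{assumption}\label{assg}
The function $g$ belongs to $\cpol_{2,3,1}$, satisfies (\ref{amg}), and
\begin{align}
\partial_y g(0,x,x;\theta)=0\,,\qquad x\in\xx\,,\ \theta\in\Theta\,.
\label{jacobsen}
\end{align}
\end{assumption}

Condition (\ref{jacobsen}) originates in \citet{jacobsen2001}. Both assumptions
are implied by Assumptions 2.4 and 2.5 of \citet{js2017}. Those require, among
other things, six derivatives of $a$ and $b$ in the state variable,
$g\in\cpol_{3,8,2}$, and an expansion of $g$ in $t$ with a fourth order
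remainder.

\section{Main Results}\label{sec:main}

\subsection{Main Theorem}

The parameter is identified by the following condition.

\begin{assumption}\label{assid}
With $\PP$-probability one,
\begin{enumerate}
\item $\displaystyle\int_0^1\left(b^2(X_s;\theta_0)-b^2(X_s;\theta)\right)
\partial_y^2g(0,X_s,X_s;\theta)\,ds\ne0$ for every
$\theta\in\Theta\setminus\{\theta_0\}$,
\item $\displaystyle\int_0^1\partial_\theta b^2(X_s;\theta_0)\,
\partial_y^2g(0,X_s,X_s;\theta_0)\,ds\ne0$.
\end{enumerate}
\end{assumption}

Assumption 3.1 of \citet{js2017} has a third part, namely that the numerator in
(\ref{W}) below is non-zero. This follows from (ii), because $b^2>0$. The next
theorem therefore contains their Theorem 3.2.

\begin{theorem}\label{main}
Under Assumptions \ref{assX}, \ref{assg} and \ref{assid}, the following
statements hold.
\begin{enumerate}
\item There is a $G_n$-estimator $\hat\theta_n$ which converges to $\theta_0$
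almost surely. If $K\subseteq\Theta$ is a compact interval with
$\theta_0\in\inte K$, and $\tilde\theta_n$ is a $G_n$-estimator with
$\PP(\tilde\theta_n\in K)\to1$, then $\PP(\tilde\theta_n\ne\hat\theta_n)\to0$.
\item For every consistent $G_n$-estimator $\hat\theta_n$, the sequence
$\sqrt n(\hat\theta_n-\theta_0)$ converges stably, and hence in distribution,
to $W(\theta_0)Z$, where
\begin{align}
W(\theta_0)=\frac{\left(\displaystyle\int_0^1\tfrac12 b^4(X_s;\theta_0)
\left(\partial_y^2g(0,X_s,X_s;\theta_0)\right)^2ds\right)^{1/2}}
{\displaystyle\int_0^1\tfrac12\partial_\theta b^2(X_s;\theta_0)\,
\partial_y^2g(0,X_s,X_s;\theta_0)\,ds}\,. \label{W}
\end{align}
\item For every consistent $G_n$-estimator $\hat\theta_n$,
\begin{align*}
\widehat W_n=-\frac{\left(n\sum_{i=1}^n g_i^2(\hat\theta_n)\right)^{1/2}}
{\sum_{i=1}^n\partial_\theta g_i(\hat\theta_n)}\toP W(\theta_0)
\quad\text{and}\quad
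\sqrt n\,\widehat W_n^{-1}(\hat\theta_n-\theta_0)\toD\mathcal{N}(0,1)\,.
\end{align*}
\end{enumerate}
\end{theorem}

\subsection{Efficiency}

The efficiency criterion of \citet[Corollary 3.4]{js2017} can be read off from
(\ref{W}). The random Fisher information of the model is
\begin{align*}
\mathcal{I}(\theta_0)=\tfrac12\int_0^1
\left(\frac{\partial_\theta b^2(X_s;\theta_0)}{b^2(X_s;\theta_0)}\right)^2ds\,.
\end{align*}
If $\partial_y^2g(0,x,x;\theta_0)
=\gamma\,\partial_\theta b^2(x;\theta_0)/b^4(x;\theta_0)$ for a constant
$\gamma\ne0$, then the numerator in (\ref{W}) is
$|\gamma|\,\mathcal{I}(\theta_0)^{1/2}$ and the denominator is
$\gamma\,\mathcal{I}(\theta_0)$. The conditional variance of the limit is then
$\mathcal{I}(\theta_0)^{-1}$.

\section{Proofs}\label{sec:proofs}

Three lemmas are stated in Section \ref{sec:proofmain} and used there to prove
Theorem \ref{main}. Their proofs, which do not depend on one another, follow in
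Section \ref{sec:prooflemmas}.

\subsection{Proof of the Main Theorem}\label{sec:proofmain}

Define
\begin{align*}
\xi_i=\sqrt n\,(W_{t_i}-W_{t_{i-1}})\,,\qquad
h(x;\theta)=\tfrac12\partial_y^2g(0,x,x;\theta)\,,
\end{align*}
and, for functions of $\theta$, let
$|f|_K=\sup_{\theta\in K}(|f(\theta)|+|\partial_\theta f(\theta)|)$. Each
$\xi_i$ is standard normal and independent of $\ff_{t_{i-1}}$. Only the first
lemma involves the diffusion or the estimating function.

\begin{lemma}\label{expansion}
Under Assumptions \ref{assX} and \ref{assg}, write $ng_i=q_i+r_i$ with
\begin{align*}
q_i(\theta)=h(\xl;\theta)
\left(b^2(\xl;\theta_0)\,\xi_i^2-b^2(\xl;\theta)\right).
\end{align*}
Then $\big\|\,|r_i|_K\big\|_p\le C_{p,K}\,n^{-1/2}$ for every $K$ and $p\ge2$.
\end{lemma}

\begin{lemma}\label{lln}
Outside a single null set, the following holds for $k=0,1,2$, every $K$, and
every continuous function $f:[0,1]\times K\to\RR$:
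\begin{align*}
\frac1n\sum_{i=1}^n f(t_{i-1},\theta)\,\xi_i^{2k}\longrightarrow
\EE(Z^{2k})\int_0^1f(s,\theta)\,ds\qquad\text{uniformly in }\theta\in K\,.
\end{align*}
In particular, $f$ may depend on $\omega$.
\end{lemma}

\begin{lemma}\label{clt}
Let $(H_s)_{s\in[0,1]}$ be a continuous, adapted process with
$\EE\sup_sH_s^2<\infty$. Then
\begin{align*}
S_n(H)=\frac1{\sqrt n}\sum_{i=1}^nH_{t_{i-1}}(\xi_i^2-1)
\end{align*}
converges stably to $V^{1/2}Z$, where $V=2\int_0^1H_s^2\,ds$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
\emph{Step 1: Uniform convergence.} By Lemma \ref{expansion},
\begin{align*}
\EE\sum_{n=1}^\infty\sum_{i=1}^n|r_i|_K^6\le C_K\sum_{n=1}^\infty n^{-2}<\infty\,,
\end{align*}
so $\max_i|r_i|_K\to0$ almost surely. One null set serves for all $K$, since it
is enough to consider rational endpoints. Each of $q_i$, $\partial_\theta q_i$
and $q_i^2$ has the form $\sum_{k=0}^2f_k(t_{i-1},\theta)\,\xi_i^{2k}$ with
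random, continuous functions $f_k$ not depending on $n$. Lemma \ref{lln}
therefore shows that, almost surely and uniformly on every $K$,
\begin{align}
G_n\to A\,,\qquad\partial_\theta G_n\to\partial_\theta A\,,\qquad
Q_n:=n\sum_{i=1}^ng_i^2\to Q\,, \label{uniform}
\end{align}
where
\begin{align*}
A(\theta)&=\int_0^1h(X_s;\theta)
\left(b^2(X_s;\theta_0)-b^2(X_s;\theta)\right)ds\,,\\
Q(\theta)&=\int_0^1h^2(X_s;\theta)\left(2b^4(X_s;\theta_0)
+\left(b^2(X_s;\theta_0)-b^2(X_s;\theta)\right)^2\right)ds\,.
\end{align*}
For the third limit, note that $Q_n^{1/2}$ and $(n^{-1}\sum_iq_i^2)^{1/2}$
differ by at most $\max_i|r_i|_K$, by the triangle inequality in $\RR^n$.

The three limits are continuous in $\theta$, and $A(\theta_0)=0$. Put
\begin{align*}
H_s&=h(X_s;\theta_0)\,b^2(X_s;\theta_0)\,,\qquad
V=Q(\theta_0)=2\int_0^1H_s^2\,ds\,,\\
D&=-\partial_\theta A(\theta_0)
=\int_0^1h(X_s;\theta_0)\,\partial_\theta b^2(X_s;\theta_0)\,ds\,.
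\end{align*}
By Assumption \ref{assid}, almost surely $\theta_0$ is the only zero of $A$,
$D\ne0$ and $V>0$. Moreover, $W(\theta_0)=V^{1/2}/D$.
\medskip

\emph{Step 2: Existence and uniqueness.} Write $\Theta$ as a union of compact
intervals $K_1,K_2,\ldots$ with $\theta_0\in\inte K_1$. Let $\hat\theta_n$ be
the smallest zero of $G_n$ in the first of these intervals that contains a
zero, and let $\hat\theta_n=\infty$ if none does. For a compact interval
$L\subseteq\Theta$, the event that $G_n$ has a zero in $L$ is
$\{\inf_L|G_n|=0\}\in\mathcal{G}_n$. Taking $L=K_j\cap(-\infty,u]$, $u\in\RR$,
shows that $\hat\theta_n$ is measurable, so it is a $G_n$-estimator.

Let $\theta_0\in\inte K$, and fix $\omega$ outside the null sets of Step 1. For
every sufficiently small $\varepsilon>0$, the interval
$J=[\theta_0-\varepsilon,\theta_0+\varepsilon]$ lies in $K\cap K_1$, and $A$
has three properties: its derivative has no zero in $J$, it takes opposite
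signs at the endpoints of $J$, and it has no zero in the compact set
$(K\cup K_1)\setminus\inte J$. By (\ref{uniform}), $G_n$ has the same three
properties for all large $n$. Then $G_n$ has exactly one zero in $K\cup K_1$.
This zero lies in $J$, and it equals $\hat\theta_n$.

Hence $\hat\theta_n\to\theta_0$ almost surely. Also, for any $G_n$-estimator
$\tilde\theta_n$, almost surely only finitely many of the events
$\{\tilde\theta_n\in K,\ \tilde\theta_n\ne\hat\theta_n\}$ occur, so their
probabilities tend to zero. This proves (i). In particular, every consistent
$G_n$-estimator equals $\hat\theta_n$ with probability tending to one, and it
suffices to prove (ii) and (iii) for $\hat\theta_n$.
\medskip

\emph{Step 3: The remainder at $\theta_0$.} The term
$q_i(\theta_0)=H_{t_{i-1}}(\xi_i^2-1)$ has conditional mean zero given
$\ff_{t_{i-1}}$. So, by the Markov property,
\begin{align*}
\bar r_i:=\EE\left(r_i(\theta_0)\mid\ff_{t_{i-1}}\right)
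=n\,\EE\left(g_i(\theta_0)\mid\xl\right),
\end{align*}
and $\|\bar r_i\|_2\le C/n$ by (\ref{amg}) and Lemma \ref{moments}. The
martingale differences $r_i(\theta_0)-\bar r_i$ are orthogonal in $L^2$, with
norms at most $\|r_i(\theta_0)\|_2\le Cn^{-1/2}$. Consequently,
\begin{align}
\left\|\sqrt n\,G_n(\theta_0)-S_n(H)\right\|_2
\le\frac1{\sqrt n}\sum_{i=1}^n\|\bar r_i\|_2
+\left(\frac1n\sum_{i=1}^n\|r_i(\theta_0)\|_2^2\right)^{1/2}
\le\frac C{\sqrt n}\,. \label{linear}
\end{align}

\emph{Step 4: Limit distributions.} Almost surely, for large $n$,
\begin{align*}
G_n(\theta_0)=D_n(\hat\theta_n-\theta_0)\,,\quad\text{where}\quad
D_n=-\int_0^1\partial_\theta G_n\big(\theta_0+u(\hat\theta_n-\theta_0)\big)\,du\,.
\end{align*}
By (\ref{uniform}) and Step 2, almost surely $D_n\to D$ and
$\widehat W_n=-Q_n(\hat\theta_n)^{1/2}/\partial_\theta G_n(\hat\theta_n)
\to V^{1/2}/D$. Lemma \ref{clt} applies to $H$, by polynomial growth and Lemma
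\ref{moments}. In particular, $S_n(H)$ is bounded in probability, so
(\ref{linear}) gives
\begin{align*}
\sqrt n\,(\hat\theta_n-\theta_0)=\frac{S_n(H)}D+o_\PP(1)\,,\qquad
\sqrt n\,\widehat W_n^{-1}(\hat\theta_n-\theta_0)
=\frac{S_n(H)}{V^{1/2}}+o_\PP(1)\,.
\end{align*}
Since $(S_n(H),D,V,Y)\toD(V^{1/2}Z,D,V,Y)$ for every random vector $Y$, both
(ii) and (iii) follow from the continuous mapping theorem.
\end{proof}

\subsection{Proofs of Main Lemmas}\label{sec:prooflemmas}

\begin{proof}[\textbf{Proof of Lemma \ref{expansion}}]
Put $c(x;\theta)=g(0,x,x;\theta)$ and $d(x;\theta)=\partial_tg(0,x,x;\theta)$,
and define $\rho$ by
\begin{align*}
g(t,y,x;\theta)=c(x;\theta)+t\,d(x;\theta)+(y-x)^2h(x;\theta)
+\rho(t,y,x;\theta)\,.
\end{align*}
Expand $g$ to first order in $t$ at $0$. Then expand $g(0,y,x;\theta)$ to
second order and $\partial_tg(0,y,x;\theta)$ to order zero in $y$ at $x$. The
term linear in $y-x$ vanishes by (\ref{jacobsen}), and the three Lagrange
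remainders involve $\partial_t^2g$, $\partial_y^3g$ and
$\partial_t\partial_yg$. The same applies to $\partial_\theta g$, since
(\ref{jacobsen}) may be differentiated in $\theta$. As $g\in\cpol_{2,3,1}$,
\begin{align}
|\rho(t,y,x;\cdot\,)|_K\le C_K\left(t^2+t|y-x|+|y-x|^3\right)
\left(1+|x|^{C_K}+|y|^{C_K}\right). \label{taylor}
\end{align}

Let $O(n^{-1/2})$ stand for variables whose $L^p$-norm is at most
$C_{p,K}\,n^{-1/2}$ for every $p\ge2$. By Lemma \ref{moments},
$\xr-\xl=O(n^{-1/2})$ and
$\sqrt n\,(\xr-\xl)=b(\xl;\theta_0)\,\xi_i+O(n^{-1/2})$. H\"older's inequality
then gives
\begin{align*}
n(\xr-\xl)^2=b^2(\xl;\theta_0)\,\xi_i^2+O(n^{-1/2})\,,
\end{align*}
and, together with (\ref{taylor}) and the polynomial growth of
$|h(x;\cdot\,)|_K$,
\begin{align}
\left|\,ng_i-n\,c(\xl;\cdot\,)-d(\xl;\cdot\,)
-h(\xl;\cdot\,)\,b^2(\xl;\theta_0)\,\xi_i^2\,\right|_K=O(n^{-1/2})\,.
\label{raw}
\end{align}
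This is the assertion, once we show that on $\xx\times\Theta$,
\begin{align}
c=0\qquad\text{and}\qquad d+hb^2=0\,. \label{identities}
\end{align}

Evaluate the function in (\ref{raw}) at $\theta_0$, take the conditional
expectation given $\xl$, and use (\ref{amg}). This yields
\begin{align*}
\left\|n\,c(X_s;\theta_0)+(d+hb^2)(X_s;\theta_0)\right\|_2\le Cn^{-1/2}\,,
\qquad s\in\{t_0,\ldots,t_{n-1}\}\,.
\end{align*}
A rational $s\in[0,1)$ is a grid point for infinitely many $n$, so first
$c(X_s;\theta_0)$ and then $(d+hb^2)(X_s;\theta_0)$ must vanish almost surely.
By continuity, almost surely both vanish for all $s\in[0,1]$. The path visits
any given point of $\xx$ with positive probability (Lemma \ref{hitting}), so
(\ref{identities}) holds on $\xx\times\{\theta_0\}$. Finally, the functions
$c$, $d$ and $h$ and Assumptions \ref{assX} and \ref{assg} do not refer to the
true value. The argument may therefore be run under any $\PP_\theta$, which
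proves (\ref{identities}).
\end{proof}

The remaining two proofs use the blocks
\begin{align*}
I_j^m=\left\{i:\ (j-1)/m\le t_{i-1}<j/m\right\},\qquad j=1,\ldots,m\,.
\end{align*}
For fixed $m$, the number of indices in each block is $n/m+O(1)$.

\begin{proof}[\textbf{Proof of Lemma \ref{lln}}]
Let $\mu_k=\EE(Z^{2k})$. The variable
$n^{-1}\sum_{i\in I_j^m}(\xi_i^{2k}-\mu_k)$ has independent, centred terms, so
its fourth moment is at most $Cn^{-2}$. This is summable in $n$. Hence, outside
one null set, $n^{-1}\sum_{i\in I_j^m}\xi_i^{2k}\to\mu_k/m$ for all $m$, $j$
and $k$. The assertion follows for the step function
$f^m(s,\theta)=f(\lfloor ms\rfloor/m,\theta)$. Replacing $f^m$ by $f$ changes
the difference between the two sides by at most
\begin{align*}
\sup_{[0,1]\times K}|f-f^m|\left(\frac1n\sum_{i=1}^n\xi_i^{2k}+\mu_k\right).
\end{align*}
The second factor tends to $2\mu_k$ as $n\to\infty$, and the first tends to
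zero as $m\to\infty$ by uniform continuity.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{clt}}]
Fix $m$, and let $T_n\in\RR^m$ have coordinates
$T_{n,j}=n^{-1/2}\sum_{i\in I_j^m}(\xi_i^2-1)$. Let $T=(T^1,\ldots,T^m)$ be
independent of $\ff$, with independent $\mathcal{N}(0,2/m)$ coordinates. We
first show that
\begin{align}
\EE\left(F\varphi(T_n)\right)\longrightarrow\EE(F)\,\EE\varphi(T) \label{mixing}
\end{align}
for all integrable $F$ and all bounded, continuous $\varphi$.

Let $l$ be a multiple of $m$. The pairs $(\xi_i,\xi_i^2-1)$ are independent
copies of $(Z,Z^2-1)$, whose coordinates are centred and uncorrelated, with
variances $1$ and $2$. By the classical central limit theorem, the $2l$ sums
\begin{align*}
\frac1{\sqrt n}\sum_{i\in I_j^l}\xi_i\,,\qquad
\frac1{\sqrt n}\sum_{i\in I_j^l}(\xi_i^2-1)\,,\qquad j=1,\ldots,l\,,
\end{align*}
converge jointly to independent, centred normal variables with variances $1/l$
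and $2/l$, respectively. The sums of the first kind telescope, and they
converge pathwise to $W_{j/l}-W_{(j-1)/l}$. Those of the second kind add up, in
groups of $l/m$, to the coordinates of $T_n$. Thus (\ref{mixing}) holds when
$F$ is a bounded, continuous function of $(W_{j/l})_{j\le l}$. As $l$ runs
through $m,2m,4m,\ldots$, such variables are dense in
$L^1(\sigma(W_s:s\le1))$, so (\ref{mixing}) extends to this space. A general
$F$ may be replaced by its conditional expectation given $(W_s)_{s\le1}$
without changing either side. This proves (\ref{mixing}).

With complex exponentials for $F$ and $\varphi$, (\ref{mixing}) says that
$(T_n,Y)\toD(T,Y)$ for every random vector $Y$. Let
$H_s^m=H_{\lfloor ms\rfloor/m}$, so that
$S_n(H^m)=\sum_jH_{(j-1)/m}T_{n,j}$. Given $\ff$, the sum
$\sum_jH_{(j-1)/m}T^j$ is centred normal with variance
$V_m=2\int_0^1(H_s^m)^2\,ds$. Appending the variables $H_{(j-1)/m}$ to $Y$, we
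obtain from the continuous mapping theorem that
\begin{align}
\left(S_n(H^m),Y\right)\toD\left(V_m^{1/2}Z,Y\right). \label{frozen}
\end{align}

Now let $m\to\infty$. Then $V_m\to V$ pathwise. As $H-H^m$ is adapted, the
terms of $S_n(H)-S_n(H^m)$ are orthogonal, and
\begin{align*}
\sup_n\left\|S_n(H)-S_n(H^m)\right\|_2^2
\le2\,\EE\sup_{s\le1}\left(H_s-H_s^m\right)^2\longrightarrow0
\end{align*}
by dominated convergence. Testing (\ref{frozen}) against bounded Lipschitz
functions therefore gives $(S_n(H),Y)\toD(V^{1/2}Z,Y)$.
\end{proof}

\appendix

\section{Auxiliary Results}\label{sec:aux}

Both results below are standard. Assumption \ref{assX} is in force, and $b(x)$
is short for $b(x;\theta_0)$.

\begin{lemma}\label{moments}
For $p\ge2$ and $0\le s\le t\le1$, we have $\EE\sup_{u\le1}|X_u|^p<\infty$ and
\begin{align*}
\|X_t-X_s\|_p\le C_p(t-s)^{1/2}\,,\qquad
\left\|X_t-X_s-b(X_s)(W_t-W_s)\right\|_p\le C_p(t-s)\,.
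\end{align*}
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{moments}}]
The first two bounds hold for any stochastic differential equation whose
coefficients have linear growth and whose initial value has all moments
\citep[Problem 5.3.15]{ks1991}. The variable in the third bound equals
$\int_s^ta(X_u)\,du+\int_s^t(b(X_u)-b(X_s))\,dW_u$. By the
Burkholder--Davis--Gundy and Minkowski inequalities and the Lipschitz
condition, its norm is at most
\[
C_p(t-s)+C_p\left(\int_s^t\|X_u-X_s\|_p^2\,du\right)^{1/2}\le C_p(t-s)\,.
\qedhere
\]
\end{proof}

The last lemma serves only to pass from the almost sure statement (\ref{amg})
to identities valid at every point of $\xx$.

\begin{lemma}\label{hitting}
For every $x\in\xx$, $\PP(X_s=x\text{ for some }s\in[0,1])>0$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{hitting}}]
Let $\psi$ be a scale function, with
$\psi'(y)=\exp(-2\int_x^ya(z)b^{-2}(z)\,dz)$. By It\^o's formula,
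$\psi(X_t)-\psi(U)$ is a continuous local martingale with quadratic variation
$\tau_t=\int_0^t(\psi'b)^2(X_s)\,ds$. By the Dambis--Dubins--Schwarz theorem
\citep[Theorem 3.4.6 and Problem 3.4.7]{ks1991}, it equals $B_{\tau_t}$ for a
Wiener process $B$, defined on an extension and independent of $U$.

Choose a compact interval $L\subseteq\xx$ with $x\in\inte L$ and
$\PP(U\in\inte L)>0$, and put $\varepsilon=\min_L(\psi'b)^2>0$. With positive
probability, $\psi(U)+B$ reaches $\psi(x)$ at a time $\sigma<\varepsilon$ while
staying in $\psi(L)$ up to that time. On this event $\tau_1\ge\sigma$, because
otherwise $X$ would stay in $L$ during $[0,1]$, forcing
$\tau_1\ge\varepsilon>\sigma$. So $\tau_s=\sigma$ for some $s\le1$, and then
$X_s=x$.
\end{proof}

\end{document}
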